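# The Sample Threshold of Sparse Performative Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative regression, the deployed model contributes to the labels on which its successor is trained. A spurious feature selected by mistake therefore becomes predictive at the next deployment. We ask how many samples per deployment a sparse learner needs to clear such mistakes as fast as it makes them. For the repeatedly retrained Lasso with isotropic Gaussian features, we find the exact threshold over all penalty schedules whose risk or effective threshold converges. Above it, we compute the optimal low-noise risk. Below it, the long-run risk stays bounded away from zero however small the noise is. The threshold ignores the performative effect on predictive features, while any effect on spurious features, of either sign, pushes it strictly above the Donoho–Tanner curve. The convergence requirement cannot be dropped: in some regimes, periodic regularization succeeds where every schedule with convergent risk fails.

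## 1 Introduction

Predictions that people act upon change the data collected afterwards. The usual response is repeated risk minimization (RRM): fit a model, deploy it, collect new data and fit again (Perdomo et al., 2020). Cyffers, Mirrokni and Mondelli (2026) study how to regularize this loop in high-dimensional regression. Their model has predictive features, with performative effect $b$, and spurious features, with performative effect $c$. For ridge regression, they find that the optimal penalty is driven by $b$ and that $c$ has little influence. Their experiments suggest that similar lessons apply to the Lasso.

The ground truth in that model is sparse, so a single Lasso fit can recover it from fewer samples than features. However, such a fit also selects many spurious features. After deployment, these enter the labels through $c$. The next regression vector is then less sparse, which causes further errors. This raises a question: *how many samples per deployment keep the retrained Lasso accurate forever?*

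Let $\delta$ be the number of samples per feature and $\epsilon$ the fraction of predictive features. Without performativity, the answer is the Donoho–Tanner threshold $\delta_{\rm DT}(\epsilon)$. Our contributions are the following.

1. We identify the performative threshold $\delta_*$ through the stationary law of a scalar Markov chain. Among schedules that settle, the optimal low-noise risk is $\sigma^2\delta_*/(\delta-\delta_*)$ for $\delta>\delta_*$, and it does not vanish for $\delta<\delta_*$ (Theorem 5.2). This holds for every diagonal performative effect of norm less than one.
2. For a constant penalty and moderate homogeneous feedback, we solve the low-noise dynamics without assuming convergence (Theorem 5.3). Near the threshold the optimal penalty diverges, whereas without performativity it tends to zero.
3. No schedule restores the Donoho–Tanner threshold. For very sparse signals, performativity costs $2\log(1+\chi)$ extra samples per predictive feature, where $\chi$ is the mean square of $c$. As the feedback strength tends to one, $\delta_*$ tends to one if and only if $\epsilon\ge 3/4$ (Theorem 5.4).
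4. Periodic regularization succeeds whenever $\delta>\delta_{\rm DT}(\delta_{\rm DT}(\epsilon))$, a bound that can be strictly below $\delta_*$ (Theorem 5.5).

## 2 Related work

**Performative learning.** Perdomo et al. (2020) prove that retraining converges under a contraction condition. Kabra and Patel (2024) and Hardt (2026) use ridge penalties to correct or stabilize retraining. The closest work is Cyffers et al. (2026), from which we take the model and the strategy of iterating a one-step high-dimensional characterization. Their over-parameterized theory concerns ridge regression, to first order in the performative effect. The instability studied here occurs while the population dynamics is a contraction.

**Training on model-generated labels.** Dohmatob et al. (2024) and Wu et al. (2026) analyze repeated ridge or minimum-norm regression on synthetic labels. Zhang and Chen (2026) show that such labels can make marginal screening discard relevant variables. In our setting the true signal is present at full strength in every round, and failure comes from irrelevant variables.

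**High-dimensional Lasso.** The noiseless recovery threshold is due to Donoho (2006) and Donoho and Tanner (2009). Donoho, Maleki and Montanari (2011) showed that it also governs noise sensitivity, using a formalism proved by Bayati and Montanari (2012); see also Wu and Verdú (2012). Our risk formula reduces to theirs when $c=0$. These works treat one fit with a given regression vector. We must control an infinite sequence of fits, each of which changes the law of the next regression vector. To do so, we use the peakedness order of Birnbaum (1948) and the dispersive order of Lewis and Thompson (1981).

## 3 Preliminaries and problem setup

**Assumption 3.1 (Sparse performative model).** A sample from $\mathcal D(\theta)$ consists of $x\sim\mathcal N(0,I_p)$ and
$$y=x^\top\theta^*+x^\top D\theta+w,\qquad w\sim\mathcal N(0,\sigma^2),$$
with $w$ independent of $x$ and $\sigma>0$. The matrix $D$ is diagonal and $\|D\|_{\rm op}\le\gamma<1$. As $p\to\infty$, we have $n/p\to\delta\in(0,1)$, and the empirical law of $(\sqrt p\,\theta_i^*,D_{ii})$ converges in $W_2$ to the law of a pair $(\Theta^*,\Delta)$ with $\epsilon:=\mathbb P(\Theta^*\ne0)\in(0,1)$.

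Let $C$ have the law of $|\Delta|$ given $\Theta^*=0$, and set $\chi=\mathbb EC^2$. Thus $C$ is the strength of the feedback on a random spurious feature. The model of Cyffers et al. has $\epsilon=1/2$.

A *schedule* is a deterministic sequence of positive penalties $(\lambda_k)$. It may depend on all limiting parameters. Starting from $\theta_0=0$, round $k$ draws $n$ fresh samples $(X^{(k)},y^{(k)})$ from $\mathcal D(\theta_{k-1})$ and deploys
$$\theta_k=\arg\min_\theta\Big\{\frac{\delta}{2n}\|y^{(k)}-X^{(k)}\theta\|_2^2+\frac{\lambda_k}{\sqrt p}\|\theta\|_1\Big\}.\tag{1}$$
We evaluate $\theta_k$ on the distribution that produced its training data. Its excess risk is $\|\theta_k-\theta^*-D\theta_{k-1}\|_2^2$.

Throughout, $\eta_\zeta(u)=\operatorname{sign}(u)(|u|-\zeta)_+$. The variables $G,G_1,G_2,\dots$ are independent standard Gaussians, with density $\phi$.

## 4 Analysis in the population setting

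Replacing the empirical loss in (1) by its expectation gives
$$\theta_k=\eta_{\lambda_k/(\delta\sqrt p)}(\theta^*+D\theta_{k-1}).$$
This update is a $\gamma$-contraction, and its excess risk is at most $\lambda_k^2/\delta^2$. The spurious coordinates remain exactly zero, so $C$ plays no role. All the effects below are therefore caused by finite samples.

## 5 Analysis in the over-parameterized setting

**Deterministic equivalent.** Set $\Theta_0=0$ and
$$B_k=\Theta^*+\Delta\Theta_{k-1},\qquad \Theta_k=\eta_{\zeta_k}(B_k+\tau_kG_k),\qquad R_k=\mathbb E(\Theta_k-B_k)^2,$$
where the effective noise $\tau_k>0$ and the effective threshold $\zeta_k>0$ solve
$$\delta\tau_k^2=\sigma^2+R_k,\qquad \lambda_k=\zeta_k\big(\delta-\mathbb P(\Theta_k\ne0)\big).\tag{2}$$

**Proposition 5.1 (Excess risk).** For every $k$, the system (2) has a unique solution. The excess risk of $\theta_k$ converges in probability to $R_k$ as $p\to\infty$.

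This follows from known one-step results (Appendix A). Our subject is the long-run risk $\overline R:=\limsup_kR_k$.

Let $\Theta^{\rm s}=\Theta^*/(1-\Delta)$ be the performatively stable point. Since $\Theta_k-B_k=(\Theta_k-\Theta^{\rm s})-\Delta(\Theta_{k-1}-\Theta^{\rm s})$,
$$\frac{\overline R}{(1+\gamma)^2}\le\limsup_k\mathbb E(\Theta_k-\Theta^{\rm s})^2\le\frac{\overline R}{(1-\gamma)^2}.\tag{3}$$
Hence our thresholds also govern the distance to the stable point. When only spurious features are performative, they govern the risk on $\mathcal D(0)$ as well.

**Optimally regularized risk.** For $\alpha\ge0$ and conditionally on $C$, let $W_\alpha$ have the unique stationary law of the contracting chain
$$W\mapsto\eta_\alpha(CW+G).$$
This chain tracks the coefficient of one spurious feature. With $G$ independent of $(C,W_\alpha)$, define
$$M(\alpha)=\epsilon(1+\alpha^2)+(1-\epsilon)\,\mathbb E\big(\eta_\alpha(CW_\alpha+G)-CW_\alpha\big)^2,$$
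$$A(\alpha)=\epsilon+(1-\epsilon)\,\mathbb P(W_\alpha\ne0),\qquad \boxed{\ \delta_*=\min_{\alpha\ge0}M(\alpha).\ }$$
For $C=0$ we write $M_0$ and $A_0$. Then $M_0(\alpha)=\epsilon(1+\alpha^2)+(1-\epsilon)r(\alpha)$, where $r(\alpha)=\mathbb E\eta_\alpha(G)^2$. This function is strictly convex, with minimizer $\alpha_0=\alpha_0(\epsilon)>0$ and minimum $\delta_{\rm DT}=\delta_{\rm DT}(\epsilon)$.

Call a schedule *steady* if $R_k$ converges or $\zeta_k$ converges. This includes every schedule that leads to a performative fixed point. Let $R^*(\sigma)$ be the infimum of $\overline R$ over steady schedules. The next result is proved in Appendix B.

**Theorem 5.2 (Optimal risk – sharp threshold).** Let Assumption 3.1 hold and let $\alpha_*$ minimize $M$.

(i) If $\delta>\delta_*$, then for every $\sigma>0$ there is a schedule such that, for all $k$,
$$\zeta_k=\frac{\sigma\alpha_*}{\sqrt{\delta-\delta_*}},\qquad R_k\le\frac{\sigma^2\delta_*}{\delta-\delta_*}.$$
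Moreover, $\lim_{\sigma\to0}R^*(\sigma)/\sigma^2=\delta_*/(\delta-\delta_*)$.

(ii) If $\delta<\delta_*$, then $\liminf_{\sigma\to0}R^*(\sigma)>0$.

In words, for $\delta_{\rm DT}<\delta<\delta_*$ a single fit can achieve risk $O(\sigma^2)$, but steady retraining ends with an error of constant order for arbitrarily small noise. The threshold depends only on $\epsilon$ and $C$. The roles of predictive and spurious features are thus reversed relative to the ridge analysis of Cyffers et al.

**Optimal constant regularization.** We next hold the penalty fixed and make no convergence assumption. Set
$$\Lambda(\alpha)=\frac{\alpha(\delta-A(\alpha))}{\sqrt{\delta-M(\alpha)}},\qquad \bar\alpha=\sqrt{\frac{1-\epsilon}{\epsilon}},\qquad L=\int_{-\bar\alpha}^{\bar\alpha}e^{(\bar\alpha^2-x^2)/2}dx.$$

**Theorem 5.3 (Optimal regularization – constant penalty).** Let $C\equiv c$ with $c^2(2+3L)\le1$, let $\delta>\delta_{\rm DT}$, and take $\lambda_k=\ell\sigma$ with $\ell>0$. Then $S_k(\ell)=\lim_{\sigma\to0}R_k/\sigma^2$ exists, is finite and is nondecreasing in $k$. With $\min\emptyset=\infty$,
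$$\lim_{k\to\infty}S_k(\ell)=\min\Big\{\frac{M(\alpha)}{\delta-M(\alpha)}:\ M(\alpha)<\delta,\ \Lambda(\alpha)=\ell\Big\}.\tag{4}$$
In particular, the limit is infinite for all $\ell$ if $\delta\le\delta_*$, and $\ell=\Lambda(\alpha_*)$ is optimal if $\delta>\delta_*$.

If $c>0$, there is $K>0$ such that, for all $\delta>\delta_*$ close enough to $\delta_*$, the limit is infinite whenever $\ell<K/\sqrt{\delta-\delta_*}$.

The proof is in Appendix C. For $\epsilon\ge1/2$ we have $L<2.83$, so the theorem covers $c\le0.3$.

Without performativity, the optimal value is $\ell=\alpha_0\sqrt{\delta-\delta_{\rm DT}}$, which vanishes at the threshold. Arbitrarily weak spurious feedback makes the optimal value diverge there instead, and it makes small penalties unstable.

**Location of the threshold.** To compare with arbitrary schedules, call $\delta$ *feasible* if $\liminf_{\sigma\to0}\inf\overline R=0$, where the infimum runs over all schedules. Let $\delta_{\rm all}$ be the infimum of the feasible $\delta$.

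**Theorem 5.4 (Cost of spurious feedback).** Suppose $\chi>0$.

(a) We have $\delta_{\rm DT}<\delta_{\rm all}\le\delta_*<1$.

(b) Fix $\epsilon$ and let $C=tC_1$ with $t\to0$. Then both $\delta_{\rm all}$ and $\delta_*$ equal
$$\delta_{\rm DT}+(1+o(1))\,\chi\,r(\alpha_0)(1-\delta_{\rm DT}).$$

(c) Fix the law of $C$ and let $\epsilon\to0$. Then both $\delta_{\rm all}$ and $\delta_*$ equal
$$\delta_{\rm DT}+2\epsilon\log(1+\chi)+o(\epsilon).$$

(d) Let $C\equiv c$. If $\epsilon\ge3/4$, then $\delta_*\ge1-\sqrt{1-c}$. If $\epsilon<3/4$, then $\limsup_{c\to1}\delta_*<1$.

The proof is in Appendix D. Parts (b) and (c) show that steady schedules are optimal to leading order for weak feedback and for very sparse signals. They are not optimal in general, as shown by the next result, proved in Appendix E.

**Theorem 5.5 (Periodic regularization).** If $\delta>\delta_{\rm DT}(\delta_{\rm DT}(\epsilon))$, then for every $\sigma>0$ there is a schedule with periodic $\zeta_k$ and $\sup_kR_k\le K\sigma^2$. Here $K$ depends only on $(\delta,\epsilon,\gamma)$.

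Take $\epsilon\ge3/4$ and $C\equiv c$ close to one. By Theorem 5.4(d), there is then an interval of $\delta$ on which every steady schedule fails, while a periodic threshold keeps the risk of order $\sigma^2$ at *every* round. The construction uses one strongly regularized round to shrink the set of selected spurious features. It then fits that set accurately while the coefficients on it decay.

## 6 Conclusions

Feedback on spurious features is invisible in the population dynamics, yet it determines how many samples the retrained Lasso needs and how it should be regularized.

Our results assume isotropic Gaussian features and take $p\to\infty$ before $k\to\infty$. The schedules use knowledge of the limiting model. We do not determine $\delta_{\rm all}$ exactly outside the two asymptotic regimes of Theorem 5.4. We also do not prove that a constant penalty is steady under strong or heterogeneous feedback.

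## A Proof of Proposition 5.1 and auxiliary lemmas

**One-step result.** Consider one fit (1) with a deterministic regression vector $\beta$. Suppose the empirical law of $\sqrt p\,\beta_i$ converges in $W_2$ to that of $B$, with $\mathbb P(B\ne0)>0$. We use two published facts.

- The system (2), with $B$ in place of $B_k$, has a unique solution $(\tau,\zeta)$. The empirical law of $\sqrt p(\hat\theta_i,\beta_i)$ converges in $W_2$ to that of $(\eta_\zeta(B+\tau G),B)$. See Bayati and Montanari (2012, Proposition 1.3, Theorem 1.5, Corollary 1.7), whose penalty and noise variance are our $\lambda/\delta$ and $\sigma^2/\delta$.
- For any sequence of $1$-Lipschitz functions $g:\mathbb R^p\to\mathbb R$, the difference $g(\hat\theta)-\mathbb Eg(\eta_\zeta(\sqrt p\beta+\tau\mathbf G)/\sqrt p)$ tends to zero in probability, where $\mathbf G\sim\mathcal N(0,I_p)$. See Han and Shen (2023, (1.5) and Theorem 3.8), following Miolane and Montanari (2021) and Celentano et al. (2023).

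*Proof of Proposition 5.1.* We show by induction that the empirical law of $(\sqrt p\theta_i^*,D_{ii},\sqrt p\theta_{k,i})$ converges in $W_2$, in probability, to that of $(\Theta^*,\Delta,\Theta_k)$.

Along subsequences, we may assume that the convergence at round $k-1$ is almost sure. Condition on the past and take $\beta=\theta^*+D\theta_{k-1}$. We have $\mathbb P(B_k\ne0)\ge\mathbb P(\Theta^*\ne0,\Theta_{k-1}=0)>0$.

Apply the second fact to $g(\theta)=p^{-1}\sum_i\psi(\sqrt p\theta_i^*,D_{ii},\sqrt p\theta_i)$ with $\psi$ bounded and $1$-Lipschitz. This gives weak convergence. The first fact gives convergence of the second moment and of the risk. ∎

**Soft thresholding.** Let $\rho(\mu;\tau,\zeta)=\mathbb E(\eta_\zeta(\mu+\tau G)-\mu)^2$ and $\rho(\mu;\alpha)=\rho(\mu;1,\alpha)$. The function $\rho(\mu;\tau,\zeta)$ is homogeneous of degree two. With $u=\mu+\tau G$, Gaussian integration by parts and differentiation give the classical identities (cf. Donoho and Johnstone, 1994)
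$$\rho=\tau^2\big(1-2\mathbb P(|u|\le\zeta)\big)+\mathbb E\min(u^2,\zeta^2),\qquad \partial_\mu\rho=2\mu\,\mathbb P(|u|\le\zeta).\tag{5}$$
Thus $\rho$ increases with $|\mu|$ to the limit $\tau^2+\zeta^2$, and
$$\mu^2\,\mathbb P(|\mu+G|\le\alpha)\le\rho(\mu;\alpha)-r(\alpha)\le\mu^2.\tag{6}$$

Take $\tau=1$ and put $P=\mathbb P(|u|\le\alpha)$. Then $\partial_\alpha\rho=2\alpha(1-P)-2\partial_\alpha P$ and $\mathbb E[Gu;|u|\le\alpha]=P-\alpha\partial_\alpha P$. Therefore
$$\rho(\mu;\alpha)-\mathbb P(|u|>\alpha)-\tfrac\alpha2\partial_\alpha\rho(\mu;\alpha)=\mu\,\mathbb E[u;|u|\le\alpha].\tag{7}$$
The right side is positive when $\mu\ne0$ and $\alpha>0$. At $\mu=0$, (7) gives
$$M_0-A_0=\tfrac\alpha2M_0',\qquad A_0(\alpha_0)=\delta_{\rm DT}.\tag{8}$$

**Peakedness.** Write $X\preceq X'$ if $|X|$ is stochastically smaller than $|X'|$. Here *unimodal* means symmetric and unimodal about zero, with an atom at zero allowed. This class is closed under scaling, soft thresholding and adding an independent centered Gaussian.

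**Lemma A.1.** Let $X$ be unimodal, $X\preceq X'$, $0\le\tau\le\tau'$ and $\zeta\ge\zeta'$. Then $X+\tau G\preceq X'+\tau'G$ and $\eta_\zeta(X+\tau G)\preceq\eta_{\zeta'}(X'+\tau'G)$.

*Proof.* For unimodal $Y$, the probability $\mathbb P(|Y+\mu|\le t)$ is nonincreasing in $|\mu|$. Taking $Y=X+\tau G$ gives $X+\tau G\preceq X+\tau'G$. Taking $Y=\tau'G$ gives $X+\tau'G\preceq X'+\tau'G$. The second claim follows from the first. ∎

By symmetry, conditionally on $\Theta^*=0$, the variables $B_k$ and $\Theta_k$ have the laws of $CZ_{k-1}$ and $Z_k$, where
$$Z_0=0,\qquad Z_k=\eta_{\zeta_k}(CZ_{k-1}+\tau_kG_k).$$
All comparisons below are conditional on $C$. Given $C$, both $Z_k$ and $W_\alpha$ are unimodal.

Two such chains driven by the same Gaussians satisfy
$$|Z_k-Z_k'|\le\gamma|Z_{k-1}-Z'_{k-1}|+|\tau_k-\tau_k'||G_k|+|\zeta_k-\zeta_k'|.$$
Hence $W_\alpha$ is well defined, its law is continuous in $\alpha$, and $M$ and $A$ are continuous. Also, if $(\tau_k,\zeta_k)\to(\tau,\zeta)$ with $\tau>0$, then $Z_k\to\tau W_{\zeta/\tau}$ in law. Iterating Lemma A.1 gives $W_\alpha\preceq W_{\alpha'}$ for $\alpha\ge\alpha'$.

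**Lemma A.2.** We have $\delta_*<1$. Every minimizer $\alpha_*$ of $M$ is positive and satisfies $A(\alpha_*)\le\delta_*$, strictly if $\chi>0$.

*Proof.* The minimum exists because $M$ is continuous and $M(\alpha)\ge\epsilon(1+\alpha^2)$. By (5),
$$M(\alpha)\le1+\alpha^2-2(1-\epsilon)\mathbb P(|CW_\alpha+G|\le\alpha).$$
Moreover, $CW_\alpha+G\preceq CW_0+G\sim\mathcal N(0,(1-C^2)^{-1})$. So the probability is at least a constant times $\alpha$ for small $\alpha$, and $\delta_*<1=M(0)$.

Let $m(\alpha)=\epsilon(1+\alpha^2)+(1-\epsilon)\mathbb E\rho(CW_{\alpha_*};\alpha)$. For $\alpha\ge\alpha_*$ we have $m(\alpha)\ge M(\alpha)\ge m(\alpha_*)$, so $m'(\alpha_*)\ge0$. Averaging (7) over $\mu=CW_{\alpha_*}$ gives
$$\delta_*-A(\alpha_*)=\tfrac{\alpha_*}2m'(\alpha_*)+(1-\epsilon)\,\mathbb E[\mu u;|u|\le\alpha_*].$$
The last term is nonnegative, and it is positive if $\chi>0$. ∎

**Lemma A.3 (Realizing a threshold).** Fix the first $k-1$ penalties. Suppose $t,\zeta>0$ satisfy
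$$\sigma^2+\mathbb E\rho(B_k;t,\zeta)\le\delta t^2,\qquad \mathbb P(|B_k+\tau G|>\zeta)<\delta\ \text{ for all }\tau\in(0,t].$$
Then some $\lambda_k>0$ gives $\zeta_k=\zeta$ and $\tau_k\le t$.

*Proof.* By the intermediate value theorem, the first equation of (2) has a root $\tau\in(0,t]$ at threshold $\zeta$. Define $\lambda_k$ by the second equation. It is positive, and (2) has a unique solution. ∎

**Lemma A.4 (Low-risk trajectories).** Put $\alpha_k=\zeta_k/\tau_k$ for $k\ge1$. For every $\nu>0$ there is $r_0>0$, independent of $\sigma$ and of the schedule, with the following property. If $\sigma^2+\overline R<r_0$, then for all large $k$,
$$\delta+\nu\ge\frac{\sigma^2}{\tau_k^2}+\epsilon(1+\alpha_k^2)+(1-\epsilon)\,\mathbb E\rho(CZ_{k-1}/\tau_k;\alpha_k).\tag{9}$$

*Proof.* By (2) and (3), for large $k$ we have $\tau_k^2\le r_0/\delta$ and $\mathbb E(B_k-\Theta^{\rm s})^2\le r_0/(1-\gamma)^2$. Also, $\Theta^{\rm s}\ne0$ whenever $\Theta^*\ne0$. So for any $\mu>0$ and $\epsilon'<\epsilon$, a small enough $r_0$ ensures
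$$\mathbb P(\Theta^*\ne0,\ |B_k|\ge\mu\tau_k)\ge\epsilon'.$$
Divide the first equation of (2) by $\tau_k^2$. This gives (9) with $\nu=0$ and with $\epsilon'\rho(\mu;\alpha_k)$ in place of $\epsilon(1+\alpha_k^2)$.

First choose $\epsilon'\mu^2>1$. Since $\rho(\mu;\alpha)\to\mu^2$ as $\alpha\to\infty$, this confines $\alpha_k$ to a fixed compact interval. On that interval, $\rho(\mu;\alpha)\to1+\alpha^2$ uniformly as $\mu\to\infty$, by Dini's theorem. Now take $\mu$ large and $\epsilon'$ close to $\epsilon$. ∎

## B Proof of Theorem 5.2

**Upper bound.** Let $t=\sigma/\sqrt{\delta-\delta_*}$ and $\zeta=\alpha_*t$. Assume $Z_{k-1}\preceq tW_{\alpha_*}$, which holds for $k=1$. Bounding $\rho$ by $t^2+\zeta^2$ on predictive features gives
$$\sigma^2+\mathbb E\rho(B_k;t,\zeta)\le\sigma^2+t^2\delta_*=\delta t^2.$$
For $\tau\le t$, Lemmas A.1 and A.2 give $\mathbb P(|B_k+\tau G|>\zeta)\le A(\alpha_*)<\delta$.

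Lemma A.3 therefore provides $\lambda_k$ with $\zeta_k=\zeta$ and $\tau_k\le t$. Lemma A.1 gives $Z_k\preceq tW_{\alpha_*}$, which closes the induction. Finally, $R_k\le\delta t^2-\sigma^2=\sigma^2\delta_*/(\delta-\delta_*)$.

**Lower bound.** Fix $\nu>0$ and a steady schedule with $\sigma^2+\overline R<r_0$. Let $\tau_-=\liminf\tau_k$ and $\zeta_+=\limsup\zeta_k$. By (2) and (9), $0<\tau_-<\infty$ and $\zeta_+<\infty$. One of the two sequences converges, so $(\tau_k,\zeta_k)\to(\tau_-,\zeta_+)$ along a subsequence.

Take $0<\tau'<\tau_-$ and $\zeta'>\zeta_+$. From some round on, Lemma A.1 shows that $Z_k$ dominates the chain with constant parameters $(\tau',\zeta')$ started from zero at that round. This chain converges in law to $\tau'W_{\zeta'/\tau'}$.

Insert this bound in (9), pass to the subsequence, and let $(\tau',\zeta')\to(\tau_-,\zeta_+)$. We obtain
$$\delta+\nu\ge\frac{\sigma^2}{\tau_-^2}+M(\zeta_+/\tau_-)\ge\frac{\sigma^2}{\tau_-^2}+\delta_*.$$
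If $\delta<\delta_*$, this is impossible for $\nu<\delta_*-\delta$. Hence $R^*(\sigma)\ge r_0-\sigma^2$, which proves (ii).

If $\delta>\delta_*$, we use $\overline R\ge\delta\tau_-^2-\sigma^2$ to get
$$R^*(\sigma)\ge\min\Big\{r_0-\sigma^2,\ \sigma^2\frac{\delta_*-\nu}{\delta-\delta_*+\nu}\Big\}.$$
Divide by $\sigma^2$, let $\sigma\to0$ and then $\nu\to0$. This proves (i). ∎

## C Proof of Theorem 5.3

**The low-noise recursion.** Let $X$ be unimodal, $\tau>0$ and $U=X+\tau G$. Since $\delta>\delta_{\rm DT}>\epsilon$, there is a unique $\zeta=\zeta_X(\tau)$ with
$$(1-\epsilon)\mathbb P(|U|\le\zeta)=1-\delta+\ell/\zeta.\tag{10}$$
Put $\mathcal E(s,\zeta)=\epsilon(s+\zeta^2)+(1-\epsilon)\mathbb E\rho(X;\sqrt s,\zeta)$ and
$$h_X(\tau)=1+\mathcal E(\tau^2,\zeta_X(\tau))-\delta\tau^2.$$
By (5) and (10),
$$h_X(\tau)=1+\epsilon\zeta^2+(1-\epsilon)\mathbb E\min(U^2,\zeta^2)-\tau^2(1-\delta+2\ell/\zeta).\tag{11}$$

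**Lemma C.1.** The function $h_X$ has exactly one zero, where it changes sign from positive to negative.

*Proof.* Clearly $h_X(\tau)>0$ for small $\tau$. As $\tau\to\infty$, (10) shows that $\zeta_X(\tau)/\tau\to a$, where $A_0(a)=\delta$. Since $\delta_{\rm DT}<\delta<1$, we have $0<a<\alpha_0$. By (8), $h_X(\tau)/\tau^2\to\frac a2M_0'(a)<0$. It remains to show that the derivative is negative at every zero.

Let $s=\tau^2$ and let $f$ be the density of $U$. Unimodality gives $f'(\zeta)\le0$. Symmetry of $X$ gives
$$sf'(\zeta)+\zeta f(\zeta)=\tau^{-1}\mathbb E\big[X\phi((\zeta-X)/\tau)\big]\ge0.$$
Differentiating (10) and (5) with the heat equation $\partial_sf=f''/2$ yields
$$\frac{d\zeta}{ds}=\frac{-f'(\zeta)}{2f(\zeta)+\ell/((1-\epsilon)\zeta^2)}\in\Big[0,\frac\zeta{2s}\Big],$$
$$\partial_s\mathcal E=\epsilon+(1-\epsilon)\big[\mathbb P(|U|>\zeta)-2(sf'(\zeta)+\zeta f(\zeta))\big]\le\delta-\ell/\zeta<\delta.$$
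Homogeneity and $\mu\partial_\mu\rho\ge0$ give $\partial_s\mathcal E+\frac\zeta{2s}\partial_\zeta\mathcal E\le\mathcal E/s$. At a zero of $h_X$, this is less than $\delta$.

The total derivative $\partial_s\mathcal E+\frac{d\zeta}{ds}\partial_\zeta\mathcal E$ is thus a convex combination of two numbers less than $\delta$. ∎

Let $\mathcal T(X)$ be the law of $\eta_\zeta(U)$ at this zero. Define $\hat Z_0=0$ and $\hat Z_k=\mathcal T(c\hat Z_{k-1})$, with associated quantities $\hat\tau_k,\hat\zeta_k,\hat U_k$. The equation $h_X=0$ implies $\epsilon(1+\hat\zeta_k^2/\hat\tau_k^2)<1$, so $\hat\zeta_k/\hat\tau_k<\bar\alpha$.

We claim that $(\tau_k,\zeta_k)/\sigma\to(\hat\tau_k,\hat\zeta_k)$ as $\sigma\to0$. Suppose this holds for the earlier rounds. On spurious features, $B_k/\sigma\to X:=c\hat Z_{k-1}$ in law. On predictive features, $B_k\to\Theta^*(1-\Delta^k)/(1-\Delta)\ne0$, so $|B_k|/\sigma\to\infty$ in probability.

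Rescale (2) by $\sigma$. For each $\tau$, its second equation determines a unique threshold. This threshold is continuous in $\tau$ and converges locally uniformly to $\zeta_X(\tau)$. The residual of the first equation then converges to $h_X$. The sign change in Lemma C.1 and uniqueness in (2) prove the claim. Hence
$$S_k(\ell)=\delta\hat\tau_k^2-1.$$

**Monotonicity.** A more spread-out input raises the threshold as well as the noise, so Lemma A.1 no longer compares outputs. We use a stronger order.

Write $X\le_{\rm d}X'$ if the difference of quantile functions $Q_{X'}-Q_X$ is nondecreasing. For unimodal laws this implies $X\preceq X'$. Lewis and Thompson (1981) proved that $X\le_{\rm d}X'$ implies $X+Y\le_{\rm d}X'+Y$ for any independent $Y$ with a log-concave density.

**Lemma C.2.** Let $X\le_{\rm d}X'$ be unimodal. Let $(\tau,\zeta,U)$ and $(\tau',\zeta',U')$ correspond to the zeros of $h_X$ and $h_{X'}$. Then $\tau\le\tau'$ and $\zeta\le\zeta'$. If $U$ is log-concave, then $\mathcal T(X)\le_{\rm d}\mathcal T(X')$.

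*Proof.* By Lemma A.1 and (10), $\zeta_X\le\zeta_{X'}$ pointwise, and both functions are nondecreasing. By (11), $h_X\le h_{X'}$. Lemma C.1 gives $\tau\le\tau'$, and hence $\zeta\le\zeta'$.

Apply the Lewis–Thompson theorem twice: to $0\le_{\rm d}\sqrt{\tau'^2-\tau^2}\,G_1$ with $Y=U$, and to $X\le_{\rm d}X'$ with $Y=\tau'G$. This gives $U\le_{\rm d}X+\tau'G\le_{\rm d}U'$.

The quantile function of $\eta_\zeta(U)$ is flat on a central interval of length $\mathbb P(|U|\le\zeta)$. Elsewhere it has the same derivative as $Q_U$. By (10), the flat interval for $U'$ is no longer than the one for $U$. The derivatives of the two quantile functions are therefore ordered almost everywhere. ∎

Let $\mathcal L$ be the class of laws with an even density $e^{-V}$ such that $1/2\le V''\le1$.

**Lemma C.3.** If $Y\in\mathcal L$, $\alpha\le\bar\alpha$ and $0\le c'\le c$, then $c'\eta_\alpha(Y)+G\in\mathcal L$.

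*Proof.* Let $Z=\eta_\alpha(Y)$. The new potential has second derivative $1-c'^2\operatorname{Var}(Z\mid c'Z+G=u)$ at $u$. We bound this conditional variance.

The conditional law of $Z$ is a mixture of an atom at zero and the probability density
$$q(z)\propto\exp\big(-V(\alpha+|z|)+c'uz-c'^2z^2/2\big).$$
Since $V'(\alpha)\ge0$, the function $-\log q$ is $\kappa$-strongly convex, with $\kappa=1/2+c'^2$. Since $V'(x)\le x$ for $x\ge0$, the odds of the atom are
$$q(0)\int_{-\alpha}^\alpha e^{V(\alpha)-V(x)}dx\le Lq(0).$$

Let $z_0$ be the mode of $q$. By symmetry we may assume $z_0\ge0$. Integration by parts gives $\int(z-z_0)^2q(z)\,dz\le1/\kappa$.

If $z_0>0$, then $(-\log q)''\le1+c'^2\le3/2$ on $(z_0,\infty)$. Hence $1\ge q(z_0)\sqrt{\pi/3}\ge q(z_0)$, and
$$q(0)z_0^2\le z_0^2e^{-\kappa z_0^2/2}\le\frac2{e\kappa}\le\frac3{4\kappa}.$$
Bounding the variance by the second moment about $z_0$, we get
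$$c'^2\operatorname{Var}(Z\mid c'Z+G=u)\le\frac{c'^2(1+3L/4)}{1/2+c'^2}\le\frac12.$$
The last inequality is equivalent to $c'^2(2+3L)\le1$. ∎

**Concluding the argument.** We show by induction that $\hat Z_{k-1}\le_{\rm d}\hat Z_k$ and $\hat U_k/\hat\tau_k\in\mathcal L$. Both hold for $k=1$.

If they hold at $k$, Lemma C.2 gives $\hat\tau_k\le\hat\tau_{k+1}$, $\hat\zeta_k\le\hat\zeta_{k+1}$ and $\hat Z_k\le_{\rm d}\hat Z_{k+1}$. Lemma C.3 with $c'=c\hat\tau_k/\hat\tau_{k+1}$ gives $\hat U_{k+1}/\hat\tau_{k+1}\in\mathcal L$. In particular, $S_k(\ell)$ is nondecreasing.

Suppose $M(\alpha)<\delta$ and $\Lambda(\alpha)=\ell$, and put $t=(\delta-M(\alpha))^{-1/2}$. Then $tW_\alpha$ is a fixed point of the recursion, with parameters $(t,\alpha t)$. Lemma C.2 and induction give $\hat Z_k\le_{\rm d}tW_\alpha$ and $\hat\tau_k\le t$. This proves "$\le$" in (4).

Conversely, suppose $\hat\tau_k$ is bounded. Then $(\hat\tau_k,\hat\zeta_k)$ increases to some $(t,\alpha t)$, and $\hat Z_k\to tW_\alpha$ in law. In the limit, the equations become $\delta t^2=1+t^2M(\alpha)$ and $\ell=\alpha t(\delta-A(\alpha))$. This proves "$\ge$".

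Finally, let $c>0$. By Lemma A.2 and compactness, $\alpha(\delta_*-A(\alpha))\ge K>0$ on a neighborhood of the minimizers of $M$. For $\delta$ close to $\delta_*$, this neighborhood contains $\{M<\delta\}$. On that set, $\Lambda\ge K/\sqrt{\delta-\delta_*}$. ∎

## D Proof of Theorem 5.4

Let $\delta$ be feasible and $\nu>0$. Then some trajectory satisfies (9) for all large $k$. Put $\omega_k=\tau_{k-1}/\tau_k$. Lemma A.1 gives $\tau_{k-1}\eta_{\alpha_{k-1}}(G)\preceq Z_{k-1}$, so
$$\delta+\nu\ge M_0(\alpha_k)+(1-\epsilon)\,\mathbb E\big[\rho(\omega_kC\eta_{\alpha_{k-1}}(G);\alpha_k)-r(\alpha_k)\big].\tag{12}$$
The sequence $\tau_k$ is bounded above and away from zero. Hence the Cesàro averages of $\log\omega_k$ tend to zero, and $\limsup\omega_k\ge1$.

Pass to a subsequence, let $\nu\to0$, and let $\delta\to\delta_{\rm all}$ through feasible values. By compactness, there are $\alpha,\alpha'\ge0$ with
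$$M_0(\alpha')\le\delta_{\rm all},\qquad M_0(\alpha)+(1-\epsilon)\mathbb E\big[\rho(C\eta_{\alpha'}(G);\alpha)-r(\alpha)\big]\le\delta_{\rm all}.\tag{13}$$

**Part (a).** Theorem 5.2 and Lemma A.2 give $\delta_{\rm all}\le\delta_*<1$. If $\delta_{\rm all}\le\delta_{\rm DT}$, then (13) forces $\alpha=\alpha_0$ and a vanishing expectation. This contradicts (6).

**Part (b).** By (6), the ratio $(\rho(\mu;\alpha)-r(\alpha))/\mu^2$ lies in $[0,1]$. By (5), it tends to $\mathbb P(|G|\le\alpha_0)$ as $(\mu,\alpha)\to(0,\alpha_0)$. By (8), $(1-\epsilon)\mathbb P(|G|\le\alpha_0)=1-\delta_{\rm DT}$.

As $t\to0$, we have $W_{\alpha_0}\to\eta_{\alpha_0}(G)$ in $L^2$ under the natural coupling. So $M(\alpha_0)$ has the stated expansion, which bounds $\delta_*$ from above. It follows that $\alpha,\alpha'\to\alpha_0$ in (13). The same computation in (13) bounds $\delta_{\rm all}$ from below.

**Part (c).** As $\alpha\to\infty$, $r(\alpha)\sim4\phi(\alpha)/\alpha^3$ and $-r'(\alpha)\sim\alpha r(\alpha)$. As $\epsilon\to0$, the equation $M_0'(\alpha_0)=0$ therefore gives $\alpha_0\to\infty$ and $(1-\epsilon)r(\alpha_0)\sim2\epsilon$. For $\alpha=\alpha_0+s/\alpha_0$ we obtain, locally uniformly in $s$,
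$$\frac{(1-\epsilon)r(\alpha)}{2\epsilon}\to e^{-s},\qquad\frac{M_0(\alpha)-\delta_{\rm DT}}{2\epsilon}\to s+e^{-s}-1.\tag{14}$$

*Upper bound.* Condition on $C$, and write $W=W_\alpha$ and $U=CW+G$. Let $H=\mathbb E\cosh(\alpha W)$, which is finite since $W\preceq W_0$. We have $\mathbb Ee^{\alpha|U|}\le2e^{\alpha^2/2}H$. Stationarity then gives
$$\mathbb E[e^{\alpha|W|};W\ne0]\le2e^{-\alpha^2/2}H.$$
So $H\le1+2e^{-\alpha^2/2}H$, and $H\to1$ as $\alpha\to\infty$. For $\alpha\ge2$, the same bound gives
$$\mathbb E[W^2;|W|>1]\le2He^{-\alpha-\alpha^2/2}=o(r(\alpha)).$$

The density of $U$ is at most $\phi(u)\,\mathbb E\cosh(CWu)$. Once $\gamma(\alpha+1)\le\alpha$, this is at most $H\phi(u)$ for $|u|\le\alpha+1$. Hence $\mathbb E[W^2;|W|\le1]\le Hr(\alpha)$.

All these estimates are uniform in $C$. By (6),
$$M(\alpha)\le M_0(\alpha)+(1+o(1))\chi(1-\epsilon)r(\alpha).$$
Taking $s=\log(1+\chi)$ in (14) gives the upper bound on $\delta_*$.

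*Lower bound.* Choose a feasible $\delta=\delta_{\rm DT}+2\epsilon x$ within $\epsilon^2$ of $\delta_{\rm all}$, and take $\nu=\epsilon^2$. By the upper bound, $x$ is bounded. Write $\alpha_k=\alpha_0+s_k/\alpha_0$. By (12), (14) and convexity of $M_0$, the $s_k$ eventually lie in an interval independent of $\epsilon$.

Fix $\Omega>0$. In (12), replace $\omega_k$ by $\min(\omega_k,\Omega)$ and apply (6) on the event $|\eta_{\alpha_{k-1}}(G)|\le1$. Uniformly over large $k$,
$$x+o(1)\ge s_k+e^{-s_k}-1+\chi\min(\omega_k,\Omega)^2e^{-s_{k-1}}.$$
For a large enough constant $\Omega$, this forces $\omega_k<\Omega$.

Average over $N$ consecutive rounds and shift the index in the first three terms. Since $\min_s(s+ae^{-s}-1)=\log a$,
$$x+o(1)\ge\liminf_{N\to\infty}\frac1N\sum_k\log(1+\chi\omega_k^2)\ge\log(1+\chi).$$
The last step uses the convexity of $v\mapsto\log(1+\chi e^{2v})$ and the vanishing averages of $\log\omega_k$.

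**Part (d).** Write $W=W_\alpha$, let $f$ be the density of $U=cW+G$, and put $Y=\min(|U|,\alpha)$. By (5),
$$M(\alpha)=1+\epsilon\alpha^2-(1-\epsilon)\big(2\mathbb P(|U|\le\alpha)-\mathbb EY^2\big).\tag{15}$$

*The case $\epsilon\ge3/4$.* Let $f_s$ be the density of $cW+\sqrt sG$. The heat equation and Lemma A.1 give
$$\mathbb E|U|-c\,\mathbb E|W|=\int_0^1f_s(0)\,ds\ge f(0).$$
Stationarity gives $\mathbb E|U|=\mathbb E|W|+\mathbb EY$ and $\mathbb EW^2\le(1-c^2)^{-1}$. Hence $f(0)\le\mathbb EY+\sqrt{1-c}$.

We also have $\mathbb P(|U|\le\alpha)\le2\alpha f(0)$ and $4\alpha Y-Y^2\le3\alpha^2$. So (15) gives
$$M(\alpha)\ge1+(4\epsilon-3)\alpha^2-4(1-\epsilon)\alpha\sqrt{1-c}.$$
Any minimizer satisfies $\epsilon(1+\alpha_*^2)<1$, so $\alpha_*\le1$. Thus $\delta_*\ge1-\sqrt{1-c}$.

*The case $\epsilon<3/4$.* Let $g$ be the even function with $g(0)=0$ and $g'(u)=\min(u,1)$ for $u\ge0$. The heat equation and Lemma A.1 give
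$$\mathbb Eg(U)-\mathbb Eg(cW)=\frac12\int_0^1\mathbb P(|cW+\sqrt sG|\le1)\,ds\le\frac12\mathbb P(|cW|\le1)\le\Big(\alpha+\frac1c\Big)f(0).$$
By stationarity, the left side is at least
$$\mathbb E[g(U)-g(\eta_\alpha(U))]\ge\alpha\,\mathbb P(|U|>1+\alpha)\ge\alpha\big(1-2(1+\alpha)f(0)\big).$$
Therefore $f(0)\ge\alpha/(c^{-1}+3\alpha+2\alpha^2)$. Moreover,
$$f(u)=\phi(u)\,\mathbb E[\cosh(cWu)e^{-c^2W^2/2}]\ge e^{-u^2/2}f(0).$$
Inserting these bounds and $Y\le\alpha$ in (15) gives
$$\limsup_{c\to1}M(\alpha)\le1+(4\epsilon-3)\alpha^2+O(\alpha^3).$$
This is less than one for a small fixed $\alpha>0$. ∎

## E Proof of Theorem 5.5

The function $\delta_{\rm DT}$ is continuous and increasing on $(0,1)$. Choose $\epsilon_1,\nu\in(0,1)$ with
$$\delta_{\rm DT}(\epsilon)+2\sqrt\nu\le\epsilon_1,\qquad\delta_{\rm DT}(\epsilon_1)+2\sqrt\nu<\delta.$$

**One round.** Let $\epsilon'\in\{\epsilon,\epsilon_1\}$ and $t\ge\sigma/\nu$. Let $E$ be an event independent of $G_k$ with
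$$\mathbb P(E)\le\epsilon',\qquad \mathbb E[B_k^2;E^c]\le\nu^2t^2.$$
Put $\alpha=\alpha_0(\epsilon')$. Using $\rho\le t^2(1+\alpha^2)$ on $E$ and (6) on $E^c$,
$$\sigma^2+\mathbb E\rho(B_k;t,\alpha t)\le t^2(\delta_{\rm DT}(\epsilon')+2\nu^2)\le\delta t^2.$$
For $\tau\le t$, Markov's inequality and (8) give
$$\mathbb P\big(E\cup\{|B_k+\tau G_k|>\alpha t\}\big)\le\mathbb P(E)+\mathbb P(E^c)\mathbb P(|G|>\alpha-\sqrt\nu)+\nu\le\delta_{\rm DT}(\epsilon')+2\sqrt\nu.$$
By Lemma A.3, some penalty yields
$$\zeta_k=\alpha t,\qquad\tau_k\le t,\qquad\mathbb P(E\cup\{\Theta_k\ne0\})\le\delta_{\rm DT}(\epsilon')+2\sqrt\nu.\tag{16}$$

**One period.** Choose $N\ge1$ with $\gamma^N(1+\nu)\le\nu/2$. Put $t_j=\sigma(1+2/\nu)^j$ and $T=t_{N+1}$. For $j\ge1$, we have $t_j\ge\sigma/\nu$ and $\sum_{1\le i<j}t_i\le\nu t_j/2$.

On $\{\Theta^*=0\}$,
$$|B_k|\le\gamma|\Theta_{k-1}|,\qquad|\Theta_k|\le\gamma|\Theta_{k-1}|+\tau_k|G_k|.\tag{17}$$
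Suppose that at the start of a period the model has $L^2$ norm at most $\nu T$ on $\{\Theta^*=0\}$. This holds initially.

In the first round, apply (16) with $E=\{\Theta^*\ne0\}$, $\epsilon'=\epsilon$ and $t=T$. The resulting event $E_1=E\cup\{\Theta_k\ne0\}$ has probability at most $\epsilon_1$.

In the next $N$ rounds, apply (16) with the event $E_1$, with $\epsilon'=\epsilon_1$ and with $t=t_1,\dots,t_N$ in turn. To check the hypothesis, note that the model vanishes on $E_1^c$ after the first round. By (17), its norm on $E_1^c$ just before the round using $t_j$ is at most $\sum_{1\le i<j}t_i\le\nu t_j$.

At the end of the period, (17) bounds the norm on $\{\Theta^*=0\}$ by
$$\gamma^N(1+\nu)T+\sum_{j=1}^Nt_j\le\nu T.$$
The period can therefore be repeated forever with the same thresholds. In every round, $R_k\le\delta T^2\le(1+2/\nu)^{2N+2}\sigma^2$. ∎
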